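\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}

\title{Smooth Sailing in Any Weather:\\ Stable Denoisers That Are Near-Optimal at All Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
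A reliable model should be numerically stable and accurate at every noise level, but in experiments these goals compete. Nenov, Haider and Balazs asked under what circumstances both can be reached. This paper answers the question for Gaussian denoising and every data distribution, up to constant factors in the risk and the noise level that depend neither on the distribution nor on the dimension. We identify an explicit cost that every $L$-Lipschitz denoiser pays for preserving clean signals. We then construct a single $(L+\epsilon)$-Lipschitz denoiser which, without being told the noise level, pays only this cost and the Bayes risk at all levels. A sharp threshold follows: for data described by $b$ bits per coordinate, every Lipschitz constant above $2^b$ suffices, and in general none below $2^b$ does. The denoisers can be approximated by ReLU networks whose weight matrices all have condition number one. For classification in dimension $d$ we find a different threshold, at a description length of order $\sqrt d$.
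\end{abstract}

\section{Introduction}

A neural network is stable if a small change of its input can cause only a small change of its output. Stability gives certificates against adversarial perturbations \cite{cisse} and convergence guarantees for algorithms that call a denoiser repeatedly \cite{ryu}. It is usually enforced through the weight matrices. Nenov, Haider and Balazs \cite{nhb} proposed for this purpose the regularizer
\[
r(W)=\tfrac12\norm{W}_2^2-\tfrac1{2\min\{n,m\}}\norm{W}_F^2,\qquad W\in\R^{n\times m},
\]
which vanishes at a nonzero matrix exactly when it has full rank and condition number one. Their best conditioned classifiers won under heavy noise and lost on clean data. They left open whether, and for which problems, one model can be optimally stable and also perform best at all noise levels. A loss of accuracy under Lipschitz constraints has been reported for denoisers as well \cite{hurault}.

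Expressivity is not the obstacle, since networks with weights of spectral norm at most one approximate every $1$-Lipschitz map \cite{goujon,murari}. The question is whether a suitable Lipschitz map exists. The Bayes denoiser does not qualify, because it depends on the noise level and its Lipschitz constant can be arbitrarily large. Denoisers that are not given the noise level work well in practice \cite{mohan,chan}, and their use in diffusion models has been justified for data of low intrinsic dimension \cite{kpcs}. In statistics, oracle inequalities are available for unknown variance \cite{bgh,drz}, and finer local ones for known variance \cite{mvz}. These results bound the risk by a complexity of the model. To our knowledge, none of them determines when one map with a prescribed Lipschitz constant can follow the Bayes risk through all noise levels.

This paper gives such a characterization. We show that, up to constants, the only obstruction comes from clean inputs: a stable denoiser that preserves a clean signal must also attract the noisy images of other signals that land nearby. Once this is paid for, the different noise levels do not compete with each other. No assumption on the data distribution is needed.

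Section~\ref{sec:main} introduces the cost of stability and states the main theorems. Section~\ref{sec:data} evaluates the cost and derives the threshold $2^b$. Section~\ref{sec:nets} turns to perfectly conditioned networks and to classification. The longer proofs are collected in Appendix~\ref{app:proofs}.

\section{Stable Denoising}\label{sec:main}

Let $X$ be a random vector in $\R^d$ with an arbitrary law $\mu$, and let $S$ be the support of $\mu$. Let $Z$ be an independent standard Gaussian vector. We write $\norm{\cdot}$ for the Euclidean norm and $B(x,\rho)$ for closed balls. The risk of a denoiser $D:\R^d\to\R^d$ and the Bayes risk at noise level $\sigma$ are
\[
R(D,\sigma):=\E\norm{D(X+\sigma Z)-X}^2,\qquad R^*(\sigma):=\inf_D R(D,\sigma),
\]
where the infimum runs over all measurable maps. The Bayes risk is nondecreasing and at most $d\sigma^2$. We call $D$ \emph{$C$-adaptive} if
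\[
R(D,\sigma)\le C\,R^*(C\sigma)\qquad\text{for all }\sigma>0.
\]
Thus one map has to compete with denoisers that know $\sigma$ and obey no stability constraint. The factor inside $R^*$ is a fixed loss in signal-to-noise ratio, and it cannot be avoided (Appendix~\ref{app:example}).

We describe the required accuracy on clean inputs by a \emph{tolerance}, that is, a Borel function $t:\R^d\to[0,\infty]$. A map $G$ \emph{respects} $t$ if $\norm{G(u)-u}\le t(u)$ for all $u$. For $L\ge1$ define
\begin{equation}\label{eq:h}
h(x,y):=\sup_{u\in\R^d}\big(\norm{u-x}-L\norm{u-y}-t(u)\big)_+,
\qquad H_{L,t}(\sigma):=\E\,h(X,X+\sigma Z)^2 .
\end{equation}
The function $h$ is continuous and satisfies $h(x,y)\le\norm{y-x}$. It is positive when the observation $y$ of $x$ comes too close to another signal $u$ that has to be preserved. We call $H_{L,t}$ the \emph{stability cost}. If $t=0$ on $S$ and $t=\infty$ elsewhere, we simply write $H_L$.

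Our main theorem says that the Bayes risk and the stability cost are the only two obstructions.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on $\R^d$, let $L\ge1$, and let $t$ be a tolerance.
\begin{enumerate}
\item[(a)] Every $L$-Lipschitz map $G$ that respects $t$ satisfies
\[
R(G,\sigma)\ge\max\{R^*(\sigma),H_{L,t}(\sigma)\}\qquad\text{for all }\sigma>0.
\]
\item[(b)] For every $\epsilon\in(0,1]$ there is one $(L+\epsilon)$-Lipschitz map $D$ with $\norm{D(x)-x}\le Ct(x)$ on $S$ and
\[
R(D,\sigma)\le C\big(R^*(C\sigma)+H_{L,t}(\sigma)+\E\,t(X)^2\big)\qquad\text{for all }\sigma>0.
\]
Here $C$ is an absolute constant times $L^3/\epsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The bound by $R^*$ holds by definition. For all $x,y,u$ we have
\[
\norm{G(y)-x}\ge\norm{u-x}-\norm{G(y)-G(u)}-\norm{G(u)-u}.
\]
Hence $\norm{G(y)-x}\ge h(x,y)$, which gives the bound by $H_{L,t}$.
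\end{proof}

Part (b) is proved in Appendix~\ref{app:proofs}. Every $L$-Lipschitz map $G$ respects the tolerance $t(u)=\norm{G(u)-u}$, for which $\E\,t(X)^2=R(G,0)$. As $t$ varies, the theorem therefore covers all stable denoisers. In particular it tells us when an adaptive one exists.

\begin{corollary}\label{cor:iff}
If $\mu$ admits an $L$-Lipschitz, $C_0$-adaptive denoiser, then
\begin{equation}\label{eq:crit}
H_L(\sigma)\le C_0R^*(C_0\sigma)\qquad\text{for all }\sigma>0.
\end{equation}
Conversely, if \eqref{eq:crit} holds, then for every $\epsilon\in(0,1]$ there is an $(L+\epsilon)$-Lipschitz, $C$-adaptive denoiser, where $C$ depends only on $C_0$, $L$ and $\epsilon$.
\end{corollary}

\begin{proof}
An adaptive denoiser has $R(D,\sigma)\to0$ as $\sigma\to0$. By Fatou's lemma and continuity it fixes $S$ pointwise, so Theorem~\ref{thm:main}(a) gives \eqref{eq:crit}. The converse follows from part (b) and the monotonicity of $R^*$.
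\end{proof}

Theorem~\ref{thm:main} loses arbitrarily little in the Lipschitz constant. If we give up an additive constant there, the factor in front of the Bayes risk can be brought arbitrarily close to one.

\begin{theorem}\label{thm:one}
In the setting of Theorem~\ref{thm:main}, for every $\epsilon\in(0,1]$ there is an $(L+4)$-Lipschitz map $D$ such that
\[
R(D,\sigma)\le(1+\epsilon)R^*(C\sigma)+C\big(H_{L,t}(\sigma)+\E\,t(X)^2\big)+\epsilon^d\sigma^2\qquad\text{for all }\sigma>0,
\]
where $C$ depends only on $L$ and $\epsilon$.
\end{theorem}

The proof of Theorem~\ref{thm:main}(b) considers two signals whose observations are too close for a Lipschitz map to recover both. Unless $h$ or $t$ accounts for this, the two noise vectors have comparable lengths. A test that is normalized by these lengths then decides which of the two signals is charged with the error, and the expected charges are bounded by the Bayes risk. Tests between small balls go back to Le Cam and Birg\'e, see \cite{birge}. Our estimate of the posterior uses a standard argument from Bayesian nonparametrics \cite{ggv}, and triangle inequalities like the one in part (a) are familiar from inverse problems \cite{gaha}. Theorem~\ref{thm:one} is proved by a different, explicit construction, whose building block is the $Q$-aggregation estimator \cite{drz,mvz}.

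\section{The Condition Number of the Data}\label{sec:data}

In this section we determine which Lipschitz constants satisfy the criterion \eqref{eq:crit}. The relevant quantity compares the heaviest and the lightest ball of a given radius:
\[
\kappa(\mu):=\sup_{x,x'\in S,\ \rho>0}\left(\frac{\mu(B(x,\rho))}{\mu(B(x',\rho))}\right)^{1/d}.
\]
We call it the \emph{condition number of $\mu$}. We say that the data are described by $b$ bits per coordinate if every point of $S$ has probability at least $2^{-bd}$. In that case $\kappa(\mu)\le2^b$.

\begin{theorem}\label{thm:threshold}
Let $L,\Lambda\ge1$.
\begin{enumerate}
\item[(a)] If $L>\Lambda$, then every $\mu$ with $\kappa(\mu)\le\Lambda$ admits an $L$-Lipschitz, $C$-adaptive denoiser, where $C$ depends only on $L$ and $\Lambda$.
\item[(b)] If $L<\Lambda$, there is $c>0$ with the following property. For all large $d$ there is a finitely supported $\mu$ on $\R^d$, with all atoms of mass at least $\Lambda^{-d}$, such that $R^*(\sigma)\le e^{-cd}$ for all $\sigma$, while $H_L(\sigma)\ge c$ for some $\sigma\le1$. In particular, an $L$-Lipschitz denoiser for $\mu$ can be $C$-adaptive only if $C\ge ce^{cd}$.
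\end{enumerate}
\end{theorem}

Data of description length $o(d)$ therefore admit adaptive denoisers with any fixed Lipschitz constant above one, once $d$ is large. The constant one itself can fail even when $\kappa(\mu)=1$ (Appendix~\ref{app:example}).

The next theorem also covers distributions with $\kappa(\mu)=\infty$. It shows that the stability cost is exponentially small in the dimension whenever the data can be compressed or have few chord directions.

\begin{theorem}\label{thm:small}
Let $\mu$ be any probability measure on $\R^d$.
\begin{enumerate}
\item[(a)] Let $Q\subset\R^d$ be a nonempty set of at most $\Lambda^d$ points, let $L>\Lambda$, and put $t=(L+1)\dist(\cdot,Q)$. Then $H_{L,t}(\sigma)\le Ce^{-d/C}\sigma^2$, where $C$ depends only on $L$ and $\Lambda$.
\item[(b)] Let $\Theta$ be uniform on the unit sphere, and let $\omega\in[0,1)$ satisfy
\[
\E\sup_{u\in S\setminus\{x\}}\frac{\ip{\Theta,u-x}}{\norm{u-x}}\le\omega\qquad\text{for all }x\in S.
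\]
If $L>(1-\omega^2)^{-1/2}$, then $H_L(\sigma)\le Ce^{-d/C}\sigma^2$, where $C$ depends only on $L$ and $\omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that a lossy code with $b$ bits per coordinate has mean squared distortion $\mathcal D$ on $X$. By part (a) and Theorem~\ref{thm:main}, for every Lipschitz constant above $2^b$ there is one denoiser with
\[
R(D,\sigma)\le CR^*(C\sigma)+C\mathcal D+Ce^{-d/C}\sigma^2\qquad\text{for all }\sigma>0.
\]
By Theorem~\ref{thm:one}, the first factor $C$ becomes $1+\epsilon$ at Lipschitz constant $2^b+5$. Part (b) applies, for example, to every distribution on $k$-sparse vectors with $k/d$ small, where $\omega^2$ is of order $(k/d)\log(ed/k)$.
\end{remark}

\section{Neural Networks and Classification}\label{sec:nets}

\subsection{Perfectly Conditioned Networks}

The condition number of a matrix ignores its scale, so we also keep track of the product of the spectral norms. The following consequence of Goujon's approximation theorem \cite{goujon} transfers the denoisers above to networks on which the regularizer of \cite{nhb} vanishes.

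\begin{corollary}\label{cor:nets}
Let $\E\norm{X}^2<\infty$ and let $D$ be $L$-Lipschitz with $L\ge1$. For all $\epsilon,\sigma_{\max}>0$ there is a ReLU network $\Phi$ whose weight matrices satisfy $r(W_j)=0$ for all $j$ and $\prod_j\norm{W_j}_2=L$, such that
\[
R(\Phi,\sigma)\le R(D,\sigma)+\epsilon\qquad\text{for all }\sigma\in[0,\sigma_{\max}].
\]
\end{corollary}

Conversely, every ReLU network with norm product $L$ is $L$-Lipschitz, so the lower bounds apply to it as well.

\subsection{Noisy Classification}

The question in \cite{nhb} arose from a classification experiment, and here the answer is different. Suppose that every point of $S$ carries a label and has probability at least $e^{-K}$, where $K\ge1$. Let $\err(f,\sigma)$ be the probability that $f(X+\sigma Z)$ differs from the label of $X$, and let $\err^*(\sigma)$ be its infimum over all classifiers $f$. To measure stability, let $\err_{\rm adv}(f,\sigma)$ be the probability that $f(X+\sigma Z+\zeta)$ is wrong for some $\zeta$ with $\norm\zeta\le\sigma/8$.

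\begin{theorem}\label{thm:class}
In this setting the following holds.
\begin{enumerate}
\item[(a)] There are classifiers $f_0$ and $f_1$ such that for all $\sigma>0$,
\[
\err(f_0,\sigma)\le\err^*(\sigma)+\frac{32K}{\sqrt d},\qquad
\err_{\rm adv}(f_1,\sigma)\le12\err^*(3\sigma)+\frac{403K}{\sqrt d}.
\]
\item[(b)] Let $d\to\infty$ with $K\le d$ and $K/\sqrt d\to\infty$. There are problems with two labels for which $\err^*(\sigma)\to0$ for every fixed $\sigma$, while every classifier $f$ has $\sup_{\sigma\in[1,2]}\err(f,\sigma)\ge1/4-o(1)$.
\end{enumerate}
\end{theorem}

Part (b) makes no stability assumption. Beyond a description length of order $\sqrt d$, the classes can be separated by a feature that is useless without knowledge of the noise level.

\section{Conclusion}

Stability and near-optimal denoising at all noise levels are compatible when the stability cost is dominated by the Bayes risk, and only then, up to constants and an arbitrarily small change of the Lipschitz constant. The criterion holds for all Lipschitz constants above the condition number of the data, and this threshold is sharp in the worst case. Requiring perfectly conditioned weight matrices adds an arbitrarily small error. For classification, one model can serve all noise levels if the description length is $o(\sqrt d)$, and in general it cannot if the description length is much larger than $\sqrt d$. These are existence results. Our constants are large, we do not bound the size of the networks, and we make no claim about what gradient descent finds. We also do not know whether the Lipschitz constant $L+\epsilon$ and the leading factor $1+\epsilon$ can be attained together.

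\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{On the Necessity of the Losses}\label{app:example}

\begin{example}
Let $\mu$ be uniform on $\{e_1,-e_1\}\subset\R^d$, so that $\kappa(\mu)=1$. Deciding by the sign of the first coordinate gives $R^*(\sigma)\le4e^{-1/(2\sigma^2)}$.

\emph{The noise level has to be inflated.} Let $D$ be $L'$-Lipschitz with $L'\ge1$, and put $a=1/(2L')$. Let $y$ satisfy $0\le y_1\le a$, and let $\bar y$ be $y$ with the first coordinate negated. Then $\norm{D(y)-D(\bar y)}\le1$, so $\norm{D(y)-e_1}^2+\norm{D(\bar y)+e_1}^2\ge1/2$. Hence, uniformly in $d$,
\[
R(D,\sigma)\ge\tfrac14\P(0\le1+\sigma Z_1\le a)=\exp\Big(-\frac{(1-a)^2+o(1)}{2\sigma^2}\Big)\qquad(\sigma\to0).
\]
This eventually exceeds every multiple of $R^*(\sigma)$. Moreover $H_L(\sigma)\le4\P(\sigma\norm Z\le4)$, which tends to zero as $d\to\infty$ for fixed $\sigma$. So $R^*(C\sigma)$ cannot be replaced by $R^*(\sigma)$ in Theorems~\ref{thm:main} and~\ref{thm:one}.

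\emph{No $1$-Lipschitz denoiser is adaptive.} For $L=1$ we have $h(e_1,e_1+\sigma Z)\ge2-\norm{2e_1+\sigma Z}$. For fixed $d$, Fatou's lemma gives $\liminf_{\sigma\to0}H_1(\sigma)/\sigma^2\ge1/2$. Thus \eqref{eq:crit} fails for every $C_0$.
\end{example}

\section{Essentials from Lipschitz Maps and Gaussian Measures}\label{app:tools}

\subsection{Extension and Approximation}

\begin{theorem}[Kirszbraun \cite{kirszbraun}]\label{thm:kirszbraun}
Every $L$-Lipschitz map from a subset of $\R^d$ to $\R^d$ has an $L$-Lipschitz extension to $\R^d$.
\end{theorem}

\begin{theorem}[Goujon {\cite[Theorem 1]{goujon}}]\label{thm:goujon}
On every compact set, a $1$-Lipschitz map between Euclidean spaces is a uniform limit of feed-forward ReLU networks with arbitrary biases and with weight matrices of spectral norm at most one.
\end{theorem}

\subsection{Gaussian and Spherical Estimates}

The following facts are standard; see \cite{ledoux} for concentration and \cite{shannon} for spherical caps. The direction $\Theta=Z/\norm Z$ is uniform on the unit sphere and independent of $\norm Z$.
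\begin{enumerate}
\item[(G1)] $\P(\norm Z\ge\sqrt d+a)\le e^{-a^2/2}$ for $a\ge0$.
\item[(G2)] $\E\,e^{-a\norm{Z-w}^2/2}=(1+a)^{-d/2}\exp\big(-\frac{a\norm w^2}{2(1+a)}\big)$ for $a>-1$ and $w\in\R^d$.
\item[(G3)] The probabilities $\P(\norm Z^2\le ad)$ for $0<a<1$ and $\P(\norm Z^2\ge ad)$ for $a>1$ are at most $(ae^{1-a})^{d/2}$.
\item[(G4)] If $f$ is $1$-Lipschitz, then $\P(f(\Theta)\ge\E f(\Theta)+a)\le e^{-(d-2)a^2/2}$ for $a\ge0$.
\item[(G5)] For fixed $\beta\in(0,1)$ we have $\P(\Theta_1\ge\sqrt{1-\beta^2})=(\beta+o(1))^d$ as $d\to\infty$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

We begin with three lemmas. The first turns pairwise compatibility into a Lipschitz map.

\begin{lemma}\label{lem:select}
Let $L'>0$, and let $\varphi:S\times\R^d\to[0,\infty]$ satisfy
\begin{equation}\label{eq:compat}
\norm{x-x'}\le\max\{L'\norm{y-y'},\ \varphi(x,y),\ \varphi(x',y')\}
\end{equation}
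for all pairs $(x,y)$ and $(x',y')$. Then there is an $L'$-Lipschitz map $D$ with $\norm{D(y)-x}\le2\varphi(x,y)$ for all $(x,y)\in S\times\R^d$.
\end{lemma}

\begin{proof}
Pairs with $\varphi=\infty$ impose no condition. For any other pair, the $L'$-Lipschitz maps with $\norm{D(y)-x}\le2\varphi(x,y)$ form a compact set under locally uniform convergence, by the Arzel\`a--Ascoli theorem. It therefore suffices to treat finitely many pairs.

Go through them in order of increasing $\varphi$. Keep $(x,y)$ if $\norm{x-x'}\le L'\norm{y-y'}$ for every pair $(x',y')$ kept so far. By Theorem~\ref{thm:kirszbraun} there is an $L'$-Lipschitz map $D$ with $D(y)=x$ for all kept pairs. If $(x,y)$ was discarded because of the kept pair $(x',y')$, then $L'\norm{y-y'}<\norm{x-x'}\le\varphi(x,y)$ by \eqref{eq:compat} and the ordering. Hence
\[
\norm{D(y)-x}\le L'\norm{y-y'}+\norm{x'-x}\le2\varphi(x,y).\qedhere
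\]
\end{proof}

Next we discretize $S$ at every scale. Fix $\delta\in(0,1/8]$. A \emph{scale} is a number $\rho=2^j$ with $j\in\mathbb Z$. We write $q_\rho(u):=\mu(B(u,\delta\rho))$, which is positive for $u\in S$.

\begin{lemma}\label{lem:net}
For every scale $\rho$ there are a countable set $N_\rho\subset S$ and a Borel map $\pi_\rho:S\to N_\rho$ such that the balls $B(a,\delta\rho)$, $a\in N_\rho$, are disjoint and
\[
\norm{\pi_\rho(x)-x}\le2\delta\rho,\qquad q_\rho(\pi_\rho(x))\ge q_\rho(x)/2\qquad\text{for all }x\in S.
\]
\end{lemma}

\begin{proof}
This is the greedy construction of Vitali. Let $S_n$ consist of the points of $S$ at distance more than $2\delta\rho$ from $a_1,\dots,a_{n-1}$. As long as $S_n$ is nonempty, choose $a_n\in S_n$ with $q_\rho(a_n)\ge\frac12\sup_{S_n}q_\rho$. The balls are disjoint, so $\sum_nq_\rho(a_n)\le1$. Since $q_\rho>0$ on $S$, no point lies in infinitely many $S_n$. Let $\pi_\rho(x)$ be the first $a_n$ within distance $2\delta\rho$ of $x$. Then $x\in S_n$, which gives the second inequality.
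\end{proof}

For $x\in S$ define
\[
N_\rho(x):=\big\{b\in N_\rho:\tfrac34\rho\le\norm{b-x}\le\tfrac52\rho\big\},\qquad
\Gamma_\rho(x):=\sum_{b\in N_\rho(x)}\frac{q_\rho(b)}{q_\rho(x)}.
\]
Since $2\delta\le1/4$,
\begin{equation}\label{eq:neighbor}
u\in S\ \text{ and }\ \rho\le\norm{u-x}<2\rho\quad\Longrightarrow\quad\pi_\rho(u)\in N_\rho(x).
\end{equation}
The ratio $\Gamma_\rho(x)$ measures how strongly $x$ is outweighed by signals at distance about $\rho$. Where it is large, even the Bayes denoiser makes errors.

\begin{lemma}\label{lem:bayes}
For every $\tau>0$, with the sum taken over all scales,
\[
\sum_\rho\rho^2\,\E\min\big\{1,\ \Gamma_\rho(X)e^{-9\rho^2/(2\tau^2)}\big\}\le\frac{54}{\delta^2}R^*(\tau).
\]
\end{lemma}

\begin{proof}
Let $X'$ be a conditionally independent copy of $X$ given $X+\tau Z$. Then $\E\norm{X'-X}^2=2R^*(\tau)$. Given $X=x$ and $Z$, the law of $X'$ is proportional to
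\[
\nu(du)=\exp\Big(\frac{\ip{Z,u-x}}\tau-\frac{\norm{u-x}^2}{2\tau^2}\Big)\mu(du).
\]
Fix $x\in S$ and a scale with $\Gamma_\rho(x)>0$. Put $V=B(x,\delta\rho)$ and $U=\bigcup_{b\in N_\rho(x)}B(b,\delta\rho)$. Then $U\subset B(x,3\rho)\setminus V$ and $\mu(U)/\mu(V)=\Gamma_\rho(x)$. If $\bar u$ is the mean of $\mu$ conditioned on $U$, Jensen's inequality gives
\[
\nu(U)\ge\mu(U)\exp\Big(\frac{\ip{Z,\bar u-x}}\tau-\frac{9\rho^2}{2\tau^2}\Big).
\]
The inner product is nonnegative with probability at least $1/2$. Also $\E\,\nu(V)=\mu(V)$, so $\nu(V)\le4\mu(V)$ with probability at least $3/4$. Writing $w=\Gamma_\rho(x)e^{-9\rho^2/(2\tau^2)}$, we find that $\nu(U)/\nu(V)\ge w/4$ with probability at least $1/4$. Therefore
\[
\P\big(\norm{X'-x}>\delta\rho\ \big|\ X=x\big)\ge\frac14\cdot\frac w{w+4}\ge\frac{\min\{1,w\}}{20}.
\]
Multiply by $\rho^2$, sum over the scales and average over $x$. Since $\sum_{\rho<a}\rho^2\le\frac43a^2$, the sum in the lemma is at most $20\cdot\frac43\cdot2\,\delta^{-2}R^*(\tau)$.
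\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(b)}
\begin{proof}
Set
\[
L'=L+\epsilon,\qquad\eta=\frac\epsilon{L'},\qquad\delta=\frac\eta{16},\qquad\theta=\frac\eta{2L},\qquad\lambda=\frac{\eta\theta}6,
\]
and take the nets of Lemma~\ref{lem:net} for this $\delta$.

\emph{Step 1: the error budget.} Let $x\in S$, $y\in\R^d$ and $z=y-x$. We say that $(x,y)$ is \emph{charged at scale $\rho$} if $\norm z\ge\theta\rho$ and there is $b\in N_\rho(x)$ such that
\begin{equation}\label{eq:charge}
\frac{d\,\big(\ip{z,v}^2-\lambda^2\rho^2\big)}{6\norm z^2}\ge\log\frac{q_\rho(a)}{q_\rho(b)},
\qquad\text{where }a=\pi_\rho(x),\quad v=\frac{b-a}{\norm{b-a}}.
\end{equation}
Note that $b\ne a$. With $\sup\emptyset=0$, define
\[
\varphi(x,y):=\max\Big\{\frac{4h(x,y)}\eta,\ \frac{4t(x)}\eta,\ \sup\{2\rho:(x,y)\text{ is charged at scale }\rho\}\Big\}.
\]

\emph{Step 2: the budget satisfies \eqref{eq:compat}.} Suppose that $\Delta:=\norm{x-x'}$ exceeds all three terms on the right of \eqref{eq:compat}. Put $z=y-x$ and $z'=y'-x'$. From $L'\norm{y-y'}<\Delta$ we get
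\begin{equation}\label{eq:close}
\norm{y-y'}\le L\norm{y-y'}<(1-\eta)\Delta .
\end{equation}
Choosing $u=x'$ in \eqref{eq:h} and using $\norm{x'-y}\le\norm{z'}+\norm{y-y'}$ yields
\[
h(x,y)\ge\eta\Delta-L\norm{z'}-t(x').
\]
Both $h(x,y)$ and $t(x')$ are smaller than $\eta\Delta/4$, so $\norm{z'}>\theta\Delta$. By symmetry, $\norm z>\theta\Delta$. Since $\norm{z-z'}\le2\Delta$, the two noise vectors have comparable lengths:
\begin{equation}\label{eq:ratio}
\frac{\norm z}{\norm{z'}}+\frac{\norm{z'}}{\norm z}\le2+\frac2\theta\le\frac3\theta .
\end{equation}

Let $\rho$ be the scale with $\rho\le\Delta<2\rho$. Put $a=\pi_\rho(x)$, $b=\pi_\rho(x')$ and $v=(b-a)/\norm{b-a}$. By \eqref{eq:neighbor}, $b\in N_\rho(x)$ and $a\in N_\rho(x')$. Neither pair is charged at scale $\rho$, because both budgets are below $\Delta<2\rho$. So \eqref{eq:charge} fails for $(x,y)$, and it fails for $(x',y')$ with the roles of $a$ and $b$ exchanged. When we add the two resulting inequalities, the logarithms cancel:
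\[
\frac{\ip{z,v}^2}{\norm z^2}+\frac{\ip{z',v}^2}{\norm{z'}^2}<\lambda^2\rho^2\Big(\frac1{\norm z^2}+\frac1{\norm{z'}^2}\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ratio},
\[
|\ip{z-z',v}|\le\big(\norm z^2+\norm{z'}^2\big)^{1/2}\Big(\frac{\ip{z,v}^2}{\norm z^2}+\frac{\ip{z',v}^2}{\norm{z'}^2}\Big)^{1/2}
<\lambda\rho\Big(\frac{\norm z}{\norm{z'}}+\frac{\norm{z'}}{\norm z}\Big)\le\frac{\eta\rho}2.
\]
On the other hand, $\ip{x'-x,v}\ge\norm{b-a}-4\delta\rho\ge\Delta-8\delta\rho$. Together with \eqref{eq:close}, this gives
\[
\ip{z-z',v}=\ip{x'-x,v}+\ip{y-y',v}\ge\eta\Delta-8\delta\rho\ge\frac{\eta\rho}2,
\]
a contradiction.

Lemma~\ref{lem:select} now provides an $L'$-Lipschitz map $D$ with $\norm{D(y)-x}\le2\varphi(x,y)$. Its construction involves no noise level. For $y=x$ we have $h=0$ and no charges, so $\norm{D(x)-x}\le8t(x)/\eta$ on $S$.

\emph{Step 3: the expected budget.} Fix $\sigma>0$, $x\in S$ and a scale $\rho$, and let $z=\sigma Z$. For a unit vector $v$, Jensen's inequality in the variable $\norm Z^2$ gives
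\[
\E\exp\Big(\frac{d\ip{z,v}^2}{3\norm z^2}\Big)=\E\,e^{d\ip{\Theta,v}^2/3}\le\E\,e^{\ip{Z,v}^2/3}=\sqrt3\le2 .
\]
By (G1), $\P(\norm z\ge s)\le e^{-s^2/(8\sigma^2)}$ for $s\ge2\sigma\sqrt d$. Splitting according to whether $\norm z\le2\sigma\sqrt d$, we obtain
\[
\E\Big[\exp\Big(-\frac{d\lambda^2\rho^2}{3\norm z^2}\Big)\mathbf 1_{\norm z\ge\theta\rho}\Big]
\le e^{-\lambda^2\rho^2/(12\sigma^2)}+e^{-\theta^2\rho^2/(8\sigma^2)}\le2e^{-\lambda^2\rho^2/(12\sigma^2)}.
\]
Now exponentiate \eqref{eq:charge} and apply the inequalities of Markov and Cauchy--Schwarz. By the last two displays, a given $b$ causes a charge with probability at most
\[
2\,\frac{q_\rho(b)}{q_\rho(a)}\,e^{-\lambda^2\rho^2/(24\sigma^2)}.
\]
We sum over $b\in N_\rho(x)$ and use $q_\rho(a)\ge q_\rho(x)/2$. With $\tau=11\sigma/\lambda$ this yields
\[
\P\big((x,x+\sigma Z)\text{ is charged at scale }\rho\big)\le4\min\big\{1,\ \Gamma_\rho(x)e^{-9\rho^2/(2\tau^2)}\big\}.
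\]
Finally, $\varphi^2$ is at most $16(h^2+t^2)/\eta^2$ plus the sum of $4\rho^2$ over all charged scales. Lemma~\ref{lem:bayes} therefore gives
\[
R(D,\sigma)\le\frac{64}{\eta^2}\big(H_{L,t}(\sigma)+\E\,t(X)^2\big)+\frac{3456}{\delta^2}R^*\Big(\frac{11\sigma}\lambda\Big).
\]
Since $1/\eta\le2L/\epsilon$ and $1/\lambda=12L/\eta^2$, the constant has the stated form.
\end{proof}

For Theorem~\ref{thm:one} we need denoisers that tolerate an overestimate of the noise level.

\begin{lemma}\label{lem:over}
For $\tau>0$ and $\alpha\in(0,1/2]$ there is a map $G$ such that $G-\mathrm{id}$ is $1$-Lipschitz and
\[
R(G,\sigma)\le(1+4\alpha)R^*(\tau)\qquad\text{for all }\sigma\in[0,\alpha\tau].
\]
\end{lemma}

\begin{proof}
Consider the smooth convex function
\[
g(w):=\tau^2\log\int\exp\Big(\frac{\ip{w,u}-\norm u^2/2}{\tau^2}\Big)\mu(du).
\]
Since $g(w)\le\norm w^2/2$, its gradient grows at most linearly. Given $X+\tau Z=w$, the posterior has mean $\nabla g(w)$ and covariance $\tau^2\nabla^2g(w)$. Hence
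\begin{equation}\label{eq:two}
\E\norm{\nabla g(X+\tau Z)-X}^2=R^*(\tau)=\tau^2\,\E\operatorname{tr}\nabla^2g(X+\tau Z).
\end{equation}
Let $g^*$ be the convex conjugate of $g$, and define
\[
G(y):=\argmin_v\Big\{\alpha g^*(v)+\frac{1-\alpha}2\norm v^2-\ip{y,v}\Big\}.
\]
By strong convexity, $\ip{G(y)-G(y'),y-y'}\ge\frac12\norm{G(y)-G(y')}^2$, which says that $G-\mathrm{id}$ is $1$-Lipschitz.

Fix $x$, and put $y=x+\sigma Z$ and $w=x+(\sigma/\alpha)Z$. Up to a term independent of $v$, the objective equals
\[
\alpha F(w,v)+\frac{1-\alpha}2\norm{v-x}^2,\qquad F(w,v):=g(w)+g^*(v)-\ip{w,v}\ge0 .
\]
Comparing the minimizer with the deterministic vector $\bar v:=\E\nabla g(x+\tau Z)$ gives
\begin{equation}\label{eq:compare}
\norm{G(y)-x}^2\le\norm{\bar v-x}^2+4\alpha F(w,\bar v).
\end{equation}
By Jensen's inequality, the identity $g^*(\nabla g(p))=\ip{p,\nabla g(p)}-g(p)$, and Gaussian integration by parts,
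\[
g^*(\bar v)\le\ip{x,\bar v}+\tau^2\,\E\operatorname{tr}\nabla^2g(x+\tau Z)-\E g(x+\tau Z).
\]
The function $a\mapsto\E g(x+aZ)$ is convex and even, and $\sigma/\alpha\le\tau$. So $\E g(w)\le\E g(x+\tau Z)$, and consequently
\[
\E F(w,\bar v)\le\tau^2\,\E\operatorname{tr}\nabla^2g(x+\tau Z).
\]
Also $\norm{\bar v-x}^2\le\E\norm{\nabla g(x+\tau Z)-x}^2$. We take expectations in \eqref{eq:compare}, average over $x$, and apply \eqref{eq:two}.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:one}}
\begin{proof}
We may assume $\E\,t(X)^2<\infty$. By (G3) and the Cauchy--Schwarz inequality there is $A\ge2$, depending only on $L$ and $\epsilon$, such that for all $d$,
\begin{equation}\label{eq:tail}
(L+3)^2\,\E\big[\norm Z^2\,\mathbf 1_{\norm Z/\sqrt d\,\notin[1/A,A]}\big]\le\epsilon^d .
\end{equation}
Choose an integer $m$ with $2^m\ge(L+2)A$. Then choose $\alpha\in(0,1/2]$ and an integer $n\ge3(L+1)$ with
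\begin{equation}\label{eq:choice}
(1+\alpha)(1+4\alpha)\Big(1+\frac{2m+2}n\Big)^2\le1+\epsilon .
\end{equation}

\emph{Step 1: construction.} The function $s(y):=\inf_u\{(L+1)\norm{y-u}+t(u)\}$ is $(L+1)$-Lipschitz. It estimates the length of the noise: for $z=y-x$, the definition of $h$ and the choice $u=x$ give
\begin{equation}\label{eq:s}
\norm z-h(x,y)\le s(y)\le(L+1)\norm z+t(x).
\end{equation}
For $k\in\mathbb Z$ let $G_k$ be the map of Lemma~\ref{lem:over} with $\tau=2^k/(\alpha\sqrt d)$. Let $F_k(y)$ be the projection of $G_k(y)$ onto $B(y,s(y))$. Then $F_k(y)-y$ is the projection of $G_k(y)-y$ onto $B(0,s(y))$. Such a projection is $1$-Lipschitz in the point and in the radius, so $F_k$ is $(L+3)$-Lipschitz. By \eqref{eq:s}, $x$ lies within distance $h(x,y)$ of $B(y,s(y))$, and hence
\begin{equation}\label{eq:F}
\norm{F_k(y)-x}\le\norm{G_k(y)-x}+h(x,y).
\end{equation}
Put $D(y):=y$ if $s(y)=0$. Otherwise let
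\[
D(y):=\frac1n\int_{\ell(y)}^{\ell(y)+n}F_{\lceil a\rceil}(y)\,da,\qquad\ell(y):=\log_2s(y)+m.
\]
In both cases $\norm{D(y)-y}\le s(y)$.

\emph{Step 2: the Lipschitz constant.} Let $s(y)\le s(y')$. If $s(y)=0$, then
\[
\norm{D(y')-D(y)}\le\norm{y'-y}+s(y')\le(L+2)\norm{y'-y}.
\]
Otherwise, in the formula for $D(y')$ we first replace $F_{\lceil a\rceil}(y')$ by $F_{\lceil a\rceil}(y)$, at a cost of at most $(L+3)\norm{y'-y}$. Then we shift the interval of integration. Since $\norm{F_k(y)-y}\le s(y)$ for all $k$, the shift costs at most
\[
\frac{2s(y)}n\log_2\frac{s(y')}{s(y)}\le\frac3n\big(s(y')-s(y)\big)\le\norm{y'-y}.
\]
So $D$ is $(L+4)$-Lipschitz.

\emph{Step 3: the risk.} Let $z=\sigma Z$, $y=X+z$, $h=h(X,y)$ and $t=t(X)$. By \eqref{eq:s} we always have $\norm{D(y)-X}\le(L+2)\norm z+t$. We distinguish three events.

If $\norm z\le2h+t$, the error is at most $(2L+4)(h+t)$.

If $\norm z>2h+t$ and $\norm Z/\sqrt d\notin[1/A,A]$, the error is at most $(L+3)\norm z$. By \eqref{eq:tail} this event contributes at most $\epsilon^d\sigma^2$ to the risk.

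On the remaining event, \eqref{eq:s} gives $\norm z/2\le s(y)\le(L+2)\norm z$. Thus $\ell(y)\in[k_0,k_0+2m]$, where $k_0=\log_2(\sigma\sqrt d)$. Only indices from the deterministic set $J=\mathbb Z\cap[k_0,k_0+2m+n+1]$ enter $D(y)$, each with weight at most $1/n$. By \eqref{eq:F},
\[
\norm{D(y)-X}\le h+\frac1n\sum_{k\in J}\norm{G_k(y)-X}.
\]
For $k\in J$ we have $\sigma\le2^k/\sqrt d$, so Lemma~\ref{lem:over} gives $R(G_k,\sigma)\le(1+4\alpha)R^*(C_1\sigma)$ with $C_1=2^{2m+n+1}/\alpha$. We use Minkowski's inequality, $|J|\le n+2m+2$, the inequality $(p+q)^2\le(1+\alpha)p^2+(1+1/\alpha)q^2$, and \eqref{eq:choice}. They show that this event contributes at most
\[
(1+\epsilon)R^*(C_1\sigma)+(1+1/\alpha)H_{L,t}(\sigma).
\]
Adding the three contributions proves the theorem.
\end{proof}

The next two proofs share one estimate. Let $\Lambda>1$ and $0<\beta<1/\Lambda$. Markov's inequality and (G2) with $a=\Lambda^2-1$ give, for all $w\in\R^d$,
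\begin{equation}\label{eq:hit}
\P\big(\norm{\sigma Z-w}\le\beta\norm w\big)\le\Lambda^{-d}e^{-\gamma\norm w^2/\sigma^2},\qquad
\gamma:=\tfrac12(\Lambda^2-1)(\Lambda^{-2}-\beta^2)>0.
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
(a) After increasing $\Lambda$ slightly, we may assume $\Lambda>1$. Choose $L_0\in(\Lambda,L)$ with $L-L_0\le1$. Choose $\delta\in(0,1/8]$ so small that
\[
\beta:=\frac{1/L_0+2\delta}{1-2\delta}<\frac1\Lambda,
\]
and take the nets of Lemma~\ref{lem:net} for this $\delta$. We verify \eqref{eq:crit} for $L_0$.

Fix $x\in S$ and let $y=x+\sigma Z$. Let $E_\rho$ be the event that some $u\in S$ satisfies $\rho\le\norm{u-x}<2\rho$ and $L_0\norm{u-y}<\norm{u-x}$. Then $h(x,y)^2\le\sum_\rho4\rho^2\mathbf 1_{E_\rho}$. On $E_\rho$, the point $b=\pi_\rho(u)$ lies in $N_\rho(x)$ and satisfies
\[
\norm{b-y}\le(1/L_0+2\delta)\norm{u-x}\le\beta\norm{b-x}.
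\]
For every $b\in N_\rho(x)$ we have $\norm{b-x}^2\ge\rho^2/2$, and $\Lambda^{-d}\le q_\rho(b)/q_\rho(x)$ because $\kappa(\mu)\le\Lambda$. A union bound and \eqref{eq:hit} therefore give
\[
\P(E_\rho)\le\min\big\{1,\ \Gamma_\rho(x)e^{-\gamma\rho^2/(2\sigma^2)}\big\}.
\]
By Lemma~\ref{lem:bayes}, $H_{L_0}(\sigma)\le216\,\delta^{-2}R^*(3\sigma/\sqrt\gamma)$. Corollary~\ref{cor:iff} with $\epsilon=L-L_0$ finishes the proof.

(b) Choose $\beta$ and $\Lambda_1$ with $L<1/\beta<\Lambda_1<\Lambda$, and let $M=\lfloor\Lambda_1^d\rfloor$. For independent uniform unit vectors $u_1,\dots,u_M$, consider the caps $\{\vartheta:\ip{\vartheta,u_i}\ge\sqrt{1-\beta^2}\}$ on the unit sphere. By (G5) and $\Lambda_1\beta>1$, the expected uncovered fraction of the sphere tends to zero. Fix a choice that covers at least half of it, and put
\[
\mu=(1-p)\,\delta_0+\frac pM\sum_{i=1}^M\delta_{u_i},\qquad p=(\Lambda_1/\Lambda)^d,
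\]
where $\delta_u$ is the point mass at $u$. For large $d$ all atoms have mass at least $\Lambda^{-d}$. The zero map shows that $R^*(\sigma)\le p$ for all $\sigma$.

Let $\sigma=\sqrt{(1-\beta^2)/d}$. If $\Theta$ lies in the cap of $u_i$, then $\norm{\sqrt{1-\beta^2}\,\Theta-u_i}\le\beta$. Moreover $\sigma\norm Z\to\sqrt{1-\beta^2}$ in probability. Hence $h(0,\sigma Z)\ge1-L\beta-o(1)$ with probability at least $1/2-o(1)$. It follows that $H_L(\sigma)\ge(1-L\beta)^2/3$ for large $d$. The last assertion follows from Corollary~\ref{cor:iff}.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:small}}
\begin{proof}
(a) If $c\in Q$ is nearest to $u$, then $\norm{u-x}-L\norm{u-y}-t(u)\le\norm{c-x}-L\norm{c-y}$. Hence
\[
h(x,y)^2\le\sum_{c\in Q}\norm{c-x}^2\,\mathbf 1_{\norm{c-y}\le\norm{c-x}/L}.
\]
Apply \eqref{eq:hit} with $\beta=1/L$ and some $\Lambda_1\in(\Lambda,L)$ in place of $\Lambda$. Since $a^2e^{-\gamma a^2/\sigma^2}\le\sigma^2/\gamma$ for all $a$, we get $H_{L,t}(\sigma)\le(\Lambda/\Lambda_1)^d\sigma^2/\gamma$.

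(b) If $h(x,x+z)>0$, there is $u\in S\setminus\{x\}$ such that $w=u-x$ satisfies $\norm{w-z}<\norm w/L$. Then
\[
2\ip{w,z}>\norm z^2+(1-L^{-2})\norm w^2\ge2\sqrt{1-L^{-2}}\,\norm w\norm z .
\]
So for $\Theta=z/\norm z$ the supremum in the theorem exceeds $\omega+a$, where $a:=\sqrt{1-L^{-2}}-\omega>0$. This supremum is a $1$-Lipschitz function of $\Theta$. By $h\le\norm z$, the independence of $\Theta$ and $\norm Z$, and (G4), we obtain $H_L(\sigma)\le d\sigma^2e^{-(d-2)a^2/2}$.
\end{proof}

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:nets}}
\begin{proof}
By Theorem~\ref{thm:goujon}, for every $n$ there is a network with weights of norm at most one that approximates $D/L$ within $1/(nL)$ on $B(0,n)$. We may assume that it has a hidden layer, since a ReLU with a large bias acts as a shift on a compact set. Pad all weight matrices with zeros to a common size $m\times m$, and replace each $W$ by its orthogonal dilation \cite{halmos}
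\[
\begin{pmatrix}W&(I-WW^T)^{1/2}\\(I-W^TW)^{1/2}&-W^T\end{pmatrix}.
\]
Give the new hidden neurons biases so negative that they output zero for all inputs in $B(0,n)$. Keep only the first $d$ columns of the first matrix and the first $d$ rows of the last, and multiply the last layer by $L$.

In the resulting network $\Phi_n$, each weight matrix has full rank and equal singular values, and the product of the norms is $L$. On $B(0,n)$ it is within $1/n$ of $D$. Both maps are $L$-Lipschitz, so
\[
\norm{\Phi_n(y)-D(y)}\le1/n+2L(\norm y-n)_+\qquad\text{for all }y.
\]
Since $\norm{X+\sigma Z}\le\norm X+\sigma_{\max}\norm Z$ and the right side is square integrable, $R(\Phi_n,\sigma)\to R(D,\sigma)$ uniformly on $[0,\sigma_{\max}]$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:class}}
\begin{proof}
(a) We may assume $K\le\sqrt d$. Write $\mu=\sum_ip_i\delta_{u_i}$, with at most $e^K$ atoms. The posterior weights at an assumed noise level $s$ are
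\[
w_i^s(y)=\frac{p_ie^{-E_i}}{\sum_jp_je^{-E_j}},\qquad E_i=\frac{\norm{y-u_i}^2-\dist(y,S)^2}{2s^2}\ge0 .
\]
One of the $E_j$ vanishes and relative entropy is nonnegative, so
\[
\bar E:=\sum_iw_i^sE_i=-\sum_iw_i^s\log\frac{w_i^s}{p_i}-\log\sum_jp_je^{-E_j}\le K.
\]
The derivative of $w_i^s$ with respect to $\log s^2$ is $w_i^s(E_i-\bar E)$, and this vector has $\ell_1$-norm at most $2K$. Thus
\begin{equation}\label{eq:weights}
\norm{w^s(y)-w^\sigma(y)}_1\le\min\{2,\ 2K|\log(s^2/\sigma^2)|\}\le4K\,|s^2/\sigma^2-1| .
\end{equation}

Put $\hat\sigma(y)=\dist(y,S)/\sqrt d$ and $Y=X+\sigma Z$. For $u_i\ne X$, let $v_i$ be the unit vector in the direction of $u_i-X$. Then
\[
\norm Z^2-\max_i\ip{Z,v_i}^2\le d\,\hat\sigma(Y)^2/\sigma^2\le\norm Z^2 .
\]
From $\E\,e^{\ip{Z,v_i}^2/4}=\sqrt2$ we get $\E\max_i\ip{Z,v_i}^2\le4\log(\sqrt2e^K)\le6K$. Therefore
\begin{equation}\label{eq:level}
\E\,|\hat\sigma(Y)^2/\sigma^2-1|\le\sqrt{2/d}+6K/d\le8/\sqrt d .
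\end{equation}
For $y\notin S$, let $f_0(y)$ be a label of largest total weight under $w^{\hat\sigma(y)}(y)$. On $S$ both classifiers return the given labels. The excess error of $f_0$ is at most $\E\norm{w^{\hat\sigma(Y)}(Y)-w^\sigma(Y)}_1$, which is at most $32K/\sqrt d$ by \eqref{eq:weights} and \eqref{eq:level}.

For $f_1$ we apply randomized smoothing \cite{crk} at the estimated scale. Let $P_j(y,c)=\P(f_0(y+2^jZ)=c)$. For $y\notin S$, let $f_1(y)$ maximize $P_j(y,\cdot)$ with $j=\lfloor\log_2\hat\sigma(y)\rfloor$. Write $T$ for the label of $X$, and let $J$ be the set of the at most three integers with $\sigma/4<2^j<2\sigma$. Suppose that
\begin{equation}\label{eq:good}
|\hat\sigma(Y)/\sigma-1|<1/4\qquad\text{and}\qquad P_j(Y,T)>3/4\quad\text{for all }j\in J .
\end{equation}
Let $\norm\zeta\le\sigma/8$. Since $\hat\sigma$ is $1$-Lipschitz, $f_1$ uses an index $j\in J$ at $Y+\zeta$. By Pinsker's inequality, $P_j(Y+\zeta,T)\ge P_j(Y,T)-\norm\zeta/2^{j+1}>1/2$, so $f_1(Y+\zeta)=T$.

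It remains to bound the probability that \eqref{eq:good} fails. If the first condition fails, then $|\hat\sigma(Y)^2/\sigma^2-1|\ge7/16$, which by \eqref{eq:level} has probability at most $19/\sqrt d$. For $j\in J$, since $\err^*$ is nondecreasing,
\[
\E[1-P_j(Y,T)]=\err\big(f_0,\sqrt{\sigma^2+4^j}\big)\le\err^*(3\sigma)+32K/\sqrt d .
\]
By Markov's inequality, the second condition fails with probability at most $12$ times the right side. This proves (a).

(b) We use a soft covering argument \cite{wyner}. Let $M=\lfloor e^K/2\rfloor$ and $v=K/(2d)$. Draw $u_1,\dots,u_M$ independently from $N(0,vI)$. The origin gets label $0$ and mass $1/2$, and each $u_i$ gets label $1$ and mass $1/(2M)$. At noise level $1$, observations with label $1$ have the law $P=\frac1M\sum_iN(u_i,I)$. Its average over the draw is $P_0=N(0,(1+v)I)$. By independence and a Gaussian integral,
\[
\E\,\chi^2(P\,\|\,P_0)\le\frac1M\,\E\int\Big(\frac{dN(u_1,I)}{dP_0}\Big)^2dP_0=\frac{(1+v)^d}M\le\frac{e^{K/2}}M\to0 .
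\]
The expected fraction of indices with $\norm{u_i}^2<K/4$ also tends to zero. Fix draws for which both this fraction and the total variation distance between $P$ and $P_0$ tend to zero.

At noise level $\sqrt{1+v}\le2$, observations with label $0$ have the law $P_0$. Hence every classifier satisfies
\[
\err(f,1)+\err(f,\sqrt{1+v})\ge\tfrac12P(f\ne1)+\tfrac12P_0(f\ne0)\ge\tfrac12-o(1).
\]
If instead $\sigma$ is fixed and known, output the label $1$ when $\norm Y^2>\sigma^2d+K/8$. Given $X=x$, the variable $\norm Y^2$ has mean $\sigma^2d+\norm x^2$ and variance $2\sigma^4d+4\sigma^2\norm x^2$. Since $K/\sqrt d\to\infty$, Chebyshev's inequality shows that the error probability tends to zero for $x=0$ and uniformly for $\norm x^2\ge K/4$. Thus $\err^*(\sigma)\to0$.
\end{proof}

\end{document}
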